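\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ax}[1]{\mathbf{#1}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Pe}{\mathbf{P}}
\newcommand{\Ps}{\mathbf{P_{\!s}}}
\newcommand{\Pw}{\mathbf{P_{\!w}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Base}{\mathbf{Base}}
\newcommand{\Mer}{\mathbf{Mer}}
\newcommand{\Max}{\mathbf{Max}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{How Much Classical Logic Is Admissible with\\ Guarded Free Choice Permission?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical deontic logic, guarded free choice still turns ``you may take an apple or a pear'' into ``you may take both'', unless taking both is forbidden. We determine which principles can be combined with guarded free choice without creating permissions that were never offered. We consider substitution-closed systems without nested deontic operators, in which strong permission implies weak permission and the content of a permission can be unfolded into a list of options. Such a system is \emph{safe} if, in any context of obligations, weakly permitted lists can be granted while all unoffered combinations of literals are withheld. We prove that a logic of obligation has a greatest safe system exactly when it is closed under one aggregation rule. For Standard Deontic Logic this system has four further axioms, and deciding whether a principle is safe is $\Pi^p_2$-complete. Over every logic of obligation that does not prove $\Ob\bot$, the safe instances of replacement of equivalents are exactly those obtained from unfolding and one direction of $p\equiv(p\wedge q)\vee(p\wedge\neg q)$. With that direction every finitely axiomatised system is decidable; without it, some are not.
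\end{abstract}

\section{Introduction and Background}\label{sec:intro}

Logics of permission are usually judged one puzzle at a time: an unwanted inference is exhibited, a principle is blamed, and a weaker system is proposed. This procedure does not tell us whether the new system hides other unwanted inferences, or whether it has given up more than it had to.

The best-known case is free choice permission \cite{vW68,Kamp}. Someone who is told ``you may take an apple or a pear'' is entitled to either fruit, which suggests the schema
\begin{equation}\tag{$\ax{FCP}$}
\Pe(p\vee q)\to(\Pe p\wedge\Pe q).
\end{equation}
Following Dong \cite{Dong}, Governatori and Rotolo \cite{GR} list three difficulties:
\begin{itemize}
\item \textbf{Problem 1: Permission Explosion} -- if $\Pe$ is monotonic, one permission yields all others;
\item \textbf{Problem 2: Closure under Logical Equivalence} -- the rule $\ax{RE}$ of replacement of equivalents identifies $\Pe(p\vee\neg p)$ with $\Pe(q\vee\neg q)$;
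\item \textbf{Problem 3: Resource Sensitivity} -- a permission to take one item yields a permission to take several.
\end{itemize}
They respond by dropping monotonicity, keeping $\ax{RE}$, and guarding $\ax{FCP}$, so that a disjunct is detached only if it is not forbidden. They leave Problem~3 open.

We treat the three problems as cases of a single defect, the derivation of a permission that nobody offered, and call a system \emph{safe} if it is free of it. Our systems have no nested operators and are closed under substitution. They contain guarded free choice, the principle that strong permission implies weak permission, and the laws that unfold a permission into its options. For this class we obtain four results.
\begin{enumerate}
\item We characterise the logics of obligation over which there is a \emph{greatest} safe system, and give a semantics for it (Theorem~\ref{th:main}). Over these logics, every principle outside that system, whatever its form or its guard, is unsafe, while all principles inside it are safe together.
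\item Over every logic of obligation that does not prove $\Ob\bot$, we identify the greatest safe part of $\ax{RE}$ (Theorem~\ref{th:RE}).
\item We axiomatise the greatest safe system, and decide safety, over Standard Deontic Logic ($\ax{SDL}$) and over the minimal logic of obligation of \cite{GR}, among others (Theorem~\ref{th:ax}).
\item Lewis \cite{Lewis} proved that, with $\ax{RE}$, finitely many axioms without nested operators always give a decidable logic. We show that, in our language, the safe part of $\ax{RE}$ suffices for this and that unfolding alone does not (Theorem~\ref{th:dec}).
\end{enumerate}

The paper is organised as follows. Sections~\ref{sec:guard} and~\ref{sec:halves} explain why $\ax{RE}$ has to be weakened. Section~\ref{sec:intuitions} sets out our assumptions, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:systems} presents the systems and states the results. The proofs are in an appendix, after the conclusions.

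\subsection{Why the Guard Is Not Enough}\label{sec:guard}

Write $\Ob$ for obligation, $\Ps$ for strong permission, and $\Pw$ for weak permission, i.e., $\neg\Ob\neg$. All six systems of \cite{GR} contain $\ax{RE}$ and prove
\begin{gather}
\Ps p\to\Pw p, \tag{$\ax{P_sP_w}$}\\
(\Ps(p\vee q)\wedge\Pw p)\to\Ps p. \tag{$\ax{GFC}$}
\end{gather}
The second schema is called $\ax{AFCP2_P}$ there.\footnote{Three of the six systems have instead the axiom $\ax{AFCP_P}$: $(\Ps(p\vee q)\wedge\Pw p\wedge\Pw q)\to(\Ps p\wedge\Ps q)$. Substituting $p\vee q$ for $q$ shows that it yields $\ax{GFC}$, given $\ax{P_sP_w}$ and either $\ax{RE}$ or the schema $\ax{U}$ below. So the two axioms are interderivable.} Now consider the following derivation:
\[
\begin{array}{lll}
1. & \Ps(p\vee q) & \text{Hyp.}\\
2. & \Pw(p\wedge q) & \text{Hyp.}\\
3. & \Ps((p\wedge q)\vee(p\vee q)) & 1,\ \ax{RE}\\
4. & \Ps(p\wedge q) & 2,3,\ \ax{GFC}
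\end{array}
\]
A host who offers an apple or a pear, and issues no prohibition, has thereby \emph{strongly} permitted taking both. In the same way $\Ps p$ and $\Pw(p\wedge q)$ give $\Ps(p\wedge q)$, and $\Ps(p\vee\neg p)$ and $\Pw q$ give $\Ps q$.

\subsection{Two Halves of an Equivalence}\label{sec:halves}

The equivalence traditionally blamed for such inferences is $p\equiv(p\wedge q)\vee(p\wedge\neg q)$ \cite{Fine75,Hilpinen,Hansson}. Read from left to right, it \emph{splits} an option into two more specific ones. Read from right to left, it \emph{merges} two options. We will see that $\ax{RE}$ amounts to unfolding, merging and splitting. Unfolding and merging are safe, and any instance of $\ax{RE}$ that does not follow from them is unsafe, provided that $\Ob\bot$ is not a theorem.

\section{Three Basic Assumptions}\label{sec:intuitions}

\subsection{Obligations Remain Classical}

Governatori and Rotolo defend $\ax{RE}$ on two grounds: it supports neighbourhood semantics, and it is needed to recognise deontic conflicts. We keep it for $\Ob$, which retains its neighbourhood semantics. Through $\ax{P_sP_w}$, a conflict between a strong permission and a prohibition is still recognised up to classical equivalence. Only replacement inside $\Ps$ is in question. As in \cite{GR}, no particular logic of obligation is imposed.

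\subsection{A Permission Offers Options}

``You may have coffee and either a cake or a biscuit'' offers two options. They are found by pushing negations inwards, distributing $\wedge$ over $\vee$, and deleting contradictory disjuncts.

\emph{Boolean formulas} $A,B,\dots$ are built from countably many atoms and $\top,\bot$ by $\neg,\wedge,\vee$. A \emph{bundle} is a finite multiset of literals with no complementary pair. We write $c\le d$ for inclusion of multisets and $c+d$ for their sum. A bundle also stands for the conjunction of its members in some fixed order, the empty bundle $[\,]$ standing for $\top$. A \emph{menu} is a disjunction of bundles, the empty one being $\bot$.

\begin{definition}[Options]
The set $\opt(A)$ of \emph{options} of $A$ is given by
\begin{gather*}
\opt(\ell)=\{[\ell]\}\text{ for a literal }\ell,\qquad \opt(\top)=\{[\,]\},\qquad \opt(\bot)=\emptyset,\\
\opt(A\vee B)=\opt(A)\cup\opt(B),\\
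\opt(A\wedge B)=\{c+d : c\in\opt(A),\ d\in\opt(B),\ c+d\text{ is a bundle}\}.
\end{gather*}
The formulas $\neg\top$, $\neg\bot$, $\neg\neg A$, $\neg(A\wedge B)$, $\neg(A\vee B)$ have the options of $\bot$, $\top$, $A$, $\neg A\vee\neg B$, $\neg A\wedge\neg B$, respectively.
\end{definition}

We assume that formulas with the same options express the same permission. The next example shows why repetitions are counted.

\begin{example}
Two cookies, $a$ and $b$, are on a plate. The formula $a\vee b$ lets you choose once. The formula $(a\vee b)\wedge(a\vee b)$ lets you choose twice, and has $a\wedge b$ among its options. A system that identifies $\Ps p$ with $\Ps(p\wedge p)$ identifies these two permissions by substitution.
\end{example}

\subsection{No Strong Permission without an Offer}

Strong permissions come from permissive norms. Suppose that some obligations are in force, and that an authority grants some menus, none of which is forbidden. Logic alone should not make this situation inconsistent. Nor should it tell us that the authority has permitted a combination of actions that occurs within none of the listed options. In particular, each of
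\begin{gather*}
\Pw q\wedge\Ps p\wedge\neg\Ps q,\qquad
\Pw q\wedge\Ps(p\vee\neg p)\wedge\neg\Ps q,\\
\Pw(p\wedge q)\wedge\Ps(p\vee q)\wedge\neg\Ps(p\wedge q)
\end{gather*}
should be consistent. These formulas correspond to Problems 1, 2 and 3. Definition~\ref{def:safe} states the requirement in general. It concerns only explicit lists, and ignores repetitions of literals.

\section{Two Related Lines of Work}\label{sec:related}

Two families of proposals also weaken replacement inside permissions. As far as we know, neither has characterised all the principles that can be retained.

\subsection{Substructural Logics of Permission}

Lokhorst \cite{Lokhorst} and Barker \cite{Barker} treat permission as a resource by means of linear logic. Related substructural systems are studied in \cite{ADR,Dong}. We take from this tradition the idea that repetitions matter. Our negation is classical, however, and the guard allows contradictory options to be added or deleted freely.

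Theorem~\ref{th:RE} shows how much structural reasoning can be kept in our setting. The passage from $\Ps(p\wedge p)$ to $\Ps p$ is safe, although its converse is not. If permission is taken to reverse implications, the safe passage corresponds to contraction, which linear logic rejects and relevant logic accepts.

\subsection{Hyperintensional Semantics}

Our options are close to the exact verifiers of van Fraassen \cite{vF}, which have been applied to permission in \cite{AFK,Fine18}. With repetitions counted and contradictions deleted, they are the monomials of the provenance polynomials of Gr\"adel and Tannen \cite{GT}. Aloni's state-based logic \cite{Aloni}, axiomatised in \cite{AAY}, accounts for free choice differently and is not closed under substitution. These accounts start from a semantics and find its logic. We start from a requirement on derivations and find the strongest logic that meets it.

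Negative results, from \cite{Fine75,Hilpinen} to those of Goldstein \cite{Goldstein}, show that particular principles conflict with free choice or with its analogue for conditionals. For conditionals, restricted replacement was explored by Nute \cite{Nute}. Guarded free choice has also been treated within default reasoning \cite{PS}; our consequence relations are monotonic.

\section{Three Deontic Systems with Guarded Free Choice Permission}\label{sec:systems}

\subsection{Language, Axioms and Inference Rules}

\emph{Formulas} are truth-functional combinations of atoms and of expressions $\Ob A$ and $\Ps A$, with $A$ Boolean. An \emph{$\Ob$-formula} does not contain $\Ps$. A \emph{substitution} replaces atoms by Boolean formulas.

A \emph{logic of obligation} is a consistent set $L$ of $\Ob$-formulas that contains the tautologies, contains $\Ob A\leftrightarrow\Ob B$ for all classically equivalent $A,B$, and is closed under modus ponens and substitution. The usual schemata are \cite{Chellas}:
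\begin{align*}
\ax{M}&:=\Ob(p\wedge q)\to(\Ob p\wedge\Ob q), & \ax{N}&:=\Ob\top,\\
\ax{C}&:=(\Ob p\wedge\Ob q)\to\Ob(p\wedge q), & \ax{D_w}&:=\neg(\Ob p\wedge\Ob\neg p).
\end{align*}
We call $L$ \emph{monotonic} if it contains $\ax{M}$, and \emph{regular} if it contains $\ax{M}$ and $\ax{C}$. The least logic of obligation is $\ax{E}$. All four schemata generate $\ax{SDL}$, while $\ax{D_w}$ alone generates the minimal logic of obligation used in \cite{GR}.

\begin{definition}
$B\sqsubseteq A$ holds iff, for every valuation $v$, each option of $B$ true at $v$ is included ($\le$) in some option of $A$ true at $v$.
\end{definition}

If $B\sqsubseteq A$, every option of $B$ is classically equivalent to the disjunction of the options of $A$ that include it. So $B$ is equivalent to a part of the menu that $A$ offers.

\paragraph{Schemata for permission,} in addition to $\ax{P_sP_w}$ and $\ax{GFC}$:
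\begin{description}
\item[$\ax{RE}:=$] $\Ps A\leftrightarrow\Ps B$, whenever $A$ and $B$ are classically equivalent
\item[$\ax{U}:=$] $\Ps A\leftrightarrow\Ps B$, whenever $\opt(A)=\opt(B)$ (unfolding)
\item[$\ax{Merge}:=$] $\Ps(r\vee(p\wedge q)\vee(p\wedge\neg q))\to\Ps(r\vee p)$
\item[$\ax{Split}:=$] $\Ps(r\vee p)\to\Ps(r\vee(p\wedge q)\vee(p\wedge\neg q))$
\item[$\ax{Join}:=$] $(\Ps p\wedge\Ps q)\to\Ps(p\vee q)$
\item[$\ax{Pad}:=$] $(\Ps p\wedge\Ob\neg q)\to\Ps(p\vee q)$
\item[$\ax{Top}:=$] $\Pw\top\to\Ps\top$
\item[$\ax{Cover}:=$] $(\Ps A_1\wedge\dots\wedge\Ps A_m\wedge\Pw B)\to\Ps B$, whenever $m\ge0$ and $B\sqsubseteq\top\vee A_1\vee\dots\vee A_m$.
\end{description}

\paragraph{Inference rule for obligation:}
\begin{equation}\tag{$\ax{HC}$}
\frac{\vdash\theta\to\Ob\neg(A\wedge z)\qquad\vdash\theta\to\Ob\neg(B\wedge z)}{\vdash\theta\to\Ob\neg((A\vee B)\wedge z)}
\end{equation}
Here $\theta$ is an $\Ob$-formula and the atom $z$ does not occur in $\theta$, $A$ or $B$. The rule is a hereditary form of $\ax{C}$: if $\theta$ provably forbids every way of doing $A$ and every way of doing $B$, then it forbids every way of doing $A\vee B$.

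A \emph{system over $L$} is a set of formulas that contains $L$, the tautologies, $\ax{U}$, $\ax{P_sP_w}$ and $\ax{GFC}$, and is closed under modus ponens and substitution. The least one is $\Base(L)$. We write $S\oplus\varphi$ for the least system containing $S$ and $\varphi$, and put $\Mer(L):=\Base(L)\oplus\ax{Merge}$.\footnote{The other guarded schema of \cite{GR} is $\ax{AFCP_O}$: $(\Ps(p\vee q)\wedge\Ob\neg p)\to\Ps q$. It is derivable in $\Base(L)$ when $L$ contains $\ax{C}$, since $\Pw(p\vee q)$ and $\Ob\neg p$ then give $\Pw q$.}

\begin{definition}[Safety]\label{def:safe}
A \emph{scenario} over $L$ is a formula
\[
\gamma\wedge\Ps M_1\wedge\dots\wedge\Ps M_m\wedge\neg\Ps d_1\wedge\dots\wedge\neg\Ps d_n\qquad(m,n\ge0)
\]
such that
\begin{itemize}
\item $\gamma$ is an $\Ob$-formula, the $M_i$ are menus, and $\gamma\wedge\bigwedge_i\Pw M_i$ is $L$-consistent;
\item each $d_j$ is a non-empty bundle that is \emph{unoffered}: every option of every $M_i$ lacks some literal of $d_j$ altogether.
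\end{itemize}
A system over $L$ is \emph{safe} iff every scenario over $L$ is consistent in it. A formula $\varphi$ is safe over $L$ iff $\Base(L)\oplus\varphi$ is.
\end{definition}

Subsystems of a safe system are safe. The case $m=n=0$ shows that a safe system adds no theorems about obligation.

\subsection{Semantics and System Properties}

Since operators are not nested, one set of neighbourhoods is enough.

\begin{definition}
A \emph{frame} is a triple $\langle W,w_0,\cN\rangle$, where $W$ is finite, $w_0\in W$ and $\cN\subseteq2^W$. A \emph{model} adds a map $V$ from atoms to subsets of $W$, which gives each $A$ a truth set $\|A\|$. An atom $p$ is true in the model iff $w_0\in V(p)$, and $\Ob A$ is true iff $\|A\|\in\cN$. An \emph{$L$-frame} makes all of $L$ true under every $V$. A world $w$ is \emph{lawful} iff $W-\{w\}\notin\cN$.
\end{definition}

\begin{definition}[Budget models]
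A \emph{budget model} over $L$ is a model on an $L$-frame together with a finite set of \emph{limits}. A limit is a pair $(w,e)$, where $w$ is a lawful world and $e$ is a non-empty bundle true at $w$. A bundle $c$ \emph{breaks} $(w,e)$ iff $c$ is true at $w$ and $e\le c$. We stipulate that
\[
\Ps A\text{ is true iff }\Pw A\text{ is true and no option of }A\text{ breaks a limit.}
\]
$\Max(L)$ is the set of formulas true in all budget models over $L$.
\end{definition}

A limit $(w,e)$ records that in the situation $w$, which is not itself forbidden, taking all of $e$ goes beyond what has been granted.

\begin{lemma}\label{lem:system}
$\Max(L)$ is a system over $L$, and contains $\ax{Merge}$ and $\ax{Cover}$.
\end{lemma}

Here is the main result.

\begin{theorem}\label{th:main}
Let $L$ be any logic of obligation.
\begin{enumerate}
\item[(a)] Every safe system over $L$ is included in $\Max(L)$.
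\item[(b)] The following are equivalent: (i) there is a greatest safe system over $L$; (ii) $\Max(L)$ is safe; (iii) $L$ is closed under $\ax{HC}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cube}
$\Max(L)$ is the greatest safe system over $L$ if $L$ contains $\ax{C}$, or is generated by a subset of $\{\ax{N},\ax{D_w}\}$. If $L$ is monotonic and does not contain $\ax{C}$, there is no greatest safe system over $L$.
\end{corollary}

For replacement principles, the answer hardly depends on the logic of obligation. Write $\delta(A,B)$ for $(\Ps A\wedge\Pw B)\to\Ps B$. With $\ax{RE}$ and $\ax{GFC}$ one derives $\delta(A,B)$ whenever $B$ classically entails $A$. The next theorem says which of these formulas can be kept.

\begin{theorem}\label{th:RE}
Let $L$ be any logic of obligation.
\begin{enumerate}
\item[(a)] $\Mer(L)$ is safe, and contains $\delta(A,B)$ whenever $B\sqsubseteq A$.
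\item[(b)] Suppose $\Ob\bot\notin L$. If $B$ classically entails $A$ and $B\not\sqsubseteq A$, then no safe system over $L$ contains $\delta(A,B)$. Hence an instance $\Ps A\leftrightarrow\Ps B$ of $\ax{RE}$ is safe iff it belongs to $\Mer(L)$, iff $A\sqsubseteq B$ and $B\sqsubseteq A$.
\item[(c)] $\Mer(L)\oplus\ax{Split}=\Base(L)\oplus\ax{RE}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:ax}\
\begin{enumerate}
\item[(a)] If $L$ is regular, $\Max(L)=\Base(L)\oplus\ax{Merge}\oplus\ax{Join}\oplus\ax{Pad}\oplus\ax{Top}$.
\item[(b)] If $L$ is generated by a subset of $\{\ax{C},\ax{N},\ax{D_w}\}$, $\Max(L)=\Base(L)\oplus\ax{Cover}$.
\item[(c)] If $L$ is finitely axiomatised and falls under (a) or (b), it is decidable whether a formula is safe over $L$. For $\ax{SDL}$ this problem is $\Pi^p_2$-complete.
\end{enumerate}
\end{theorem}

Table~\ref{tab} gives some verdicts. The first four rows follow from Theorem~\ref{th:RE}. For the fifth, take two lawful worlds, satisfying $p\wedge q$ and $p\wedge\neg q$, and the limit $[p]$ at the second. For the sixth, if $[p]$ breaks a limit and $\Ob(\neg p\vee q)$ holds, then $[p,q]$ breaks it too.

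\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Principle & Safe & Converse safe\\
\hline\hline
$\Ps(p\wedge p)\to\Ps p$ & yes & no\\
$\Ps(p\vee(p\wedge q))\to\Ps p$ & yes & no\\
$\Ps((p\vee q)\wedge(p\vee r))\to\Ps(p\vee(q\wedge r))$ & yes & no\\
$\Ps(p\vee\neg p)\to\Ps(q\vee\neg q)$ & no & no\\
\hline
$\Ps(p\wedge q)\to\Ps p$ & no & \\
$(\Ob(\neg p\vee q)\wedge\Ps(p\wedge q))\to\Ps p$ & yes & \\
\hline
\end{tabular}
\caption{Some principles over $\ax{SDL}$}\label{tab}
\end{table}

By Theorem~\ref{th:RE}(b), if $\Ob\bot\notin L$, a safe system distinguishes $\Ps p$, $\Ps(p\wedge p)$, $\Ps(p\wedge p\wedge p)$, and so on. Lewis's decidability argument, which needs finitely many contents over finitely many atoms, is therefore unavailable. Its conclusion survives, and $\ax{Merge}$ is responsible for this.

\begin{theorem}\label{th:dec}\
\begin{enumerate}
\item[(a)] If $L$ is finitely axiomatised, $\Mer(L)\oplus\varphi$ is decidable for every formula $\varphi$.
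\item[(b)] There is a formula $\varphi$ such that $\Base(\ax{E})\oplus\varphi$ is undecidable.
\end{enumerate}
\end{theorem}

\section{Conclusions}

We have asked how strong a logic of guarded free choice can be if it is not to invent permissions. For substitution-closed systems with unfolding and without nested operators, the answer has two parts.
\begin{enumerate}
\item Unless $\Ob\bot$ is a theorem, the safe part of $\ax{RE}$ is what follows from unfolding and merging.
\item A strongest safe system exists exactly when the logic of obligation is closed under $\ax{HC}$. In that case principles can be assessed one at a time, since individually safe principles are jointly safe.
\end{enumerate}
The system $\Max(L)$ is a boundary, and one need not accept all of it. For instance, $\ax{Top}$ is harmless, since the empty bundle takes nothing, but it may be rejected on other grounds.

Some questions remain open.
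\begin{itemize}
\item We read $\neg(p\wedge q)$ as offering a choice between $\neg p$ and $\neg q$. Other readings of negation give other options, and our theorems do not cover them.
\item Our treatment of resources is static. It does not describe how one agent's choice uses up the options of another, as in the fruit basket example of \cite{GR}.
\item For nested operators, one would first have to decide what counts as an offer when permissions are themselves permitted.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Aloni} M.~Aloni. Logic and conversation: the case of free choice. \emph{Semantics and Pragmatics}, 15(5), 2022.
\bibitem{AAY} M.~Aloni, A.~Anttila, and F.~Yang. State-based modal logics for free choice. arXiv:2305.11777, 2023.
\bibitem{ADR} A.~Anglberger, H.~Dong, and O.~Roy. Open reading without free choice. In \emph{DEON 2014}, pages 19--32. Springer, 2014.
\bibitem{AFK} A.~Anglberger, F.~Faroldi, and J.~Korbmacher. An exact truthmaker semantics for permission and obligation. In \emph{DEON 2016}. College Publications, 2016.
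\bibitem{Barker} C.~Barker. Free choice permission as resource-sensitive reasoning. \emph{Semantics and Pragmatics}, 3(10):1--38, 2010.
\bibitem{Chellas} B.~F. Chellas. \emph{Modal Logic: An Introduction}. Cambridge University Press, 1980.
\bibitem{Dickson} L.~E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. \emph{American Journal of Mathematics}, 35:413--422, 1913.
\bibitem{Dong} H.~Dong. \emph{Permission in Non-Monotonic Normative Reasoning}. PhD thesis, University of Bayreuth, 2017.
\bibitem{Fine75} K.~Fine. Critical notice of Lewis, \emph{Counterfactuals}. \emph{Mind}, 84:451--458, 1975.
\bibitem{Fine18} K.~Fine. Compliance and command II: imperatives and deontics. \emph{Review of Symbolic Logic}, 11:634--664, 2018.
\bibitem{Goldstein} S.~Goldstein. Free choice and homogeneity. \emph{Semantics and Pragmatics}, 12(23), 2019.
\bibitem{GR} G.~Governatori and A.~Rotolo. Is free choice permission admissible in classical deontic logic? arXiv:1905.07696, 2019.
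\bibitem{GT} E.~Gr\"adel and V.~Tannen. Semiring provenance for first-order model checking. arXiv:1712.01980, 2017.
\bibitem{GL} G.~Gr\"atzer and H.~Lakser. Identities for globals (complex algebras) of algebras. \emph{Colloquium Mathematicum}, 56:19--29, 1988.
\bibitem{Hansson} S.~O. Hansson. The varieties of permission. In \emph{Handbook of Deontic Logic and Normative Systems}. College Publications, 2013.
\bibitem{Higman} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proceedings of the London Mathematical Society} (3), 2:326--336, 1952.
\bibitem{Hilpinen} R.~Hilpinen. Disjunctive permissions and conditionals with disjunctive antecedents. \emph{Acta Philosophica Fennica}, 35:175--194, 1982.
\bibitem{Kamp} H.~Kamp. Free choice permission. \emph{Proceedings of the Aristotelian Society}, 74:57--74, 1973.
\bibitem{Kripke} S.~A. Kripke. The problem of entailment (abstract). \emph{Journal of Symbolic Logic}, 24:324, 1959.
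\bibitem{Lewis} D.~Lewis. Intensional logics without iterative axioms. \emph{Journal of Philosophical Logic}, 3:457--466, 1974.
\bibitem{LMSS} P.~Lincoln, J.~Mitchell, A.~Scedrov, and N.~Shankar. Decision problems for propositional linear logic. \emph{Annals of Pure and Applied Logic}, 56:239--311, 1992.
\bibitem{Lokhorst} G.-J.~C. Lokhorst. Deontic linear logic with Petri net semantics. Technical report, FICT, Rotterdam, 1997.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Nute} D.~Nute. \emph{Topics in Conditional Logic}. Reidel, 1980.
\bibitem{PS} M.~Piazza and A.~Sabatini. A logic for default deontic reasoning. arXiv:2512.18824, 2025.
\bibitem{vF} B.~C. van Fraassen. Facts and tautological entailments. \emph{Journal of Philosophy}, 66:477--487, 1969.
\bibitem{vW68} G.~H. von Wright. \emph{An Essay in Deontic Logic and the General Theory of Action}. North-Holland, 1968.
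\bibitem{Wrathall} C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:23--33, 1976.
\end{thebibliography}

\appendix
\section{Proofs of the Properties of the Deontic Systems}

\subsection{Preliminaries}

Two facts follow by induction on the definition of options:
\begin{enumerate}
\item[(O1)] $A$ is true at a valuation iff some option of $A$ is;
\item[(O2)] $\opt(\sigma A)=\bigcup_{c\in\opt(A)}\opt(\sigma c)$ for every substitution $\sigma$.
\end{enumerate}
In the conjunction step of (O2), if $c+d$ has a complementary pair then $\sigma c\wedge\sigma d$ is unsatisfiable, so by (O1) it has no options.

By (O2), the instances of $\ax{U}$ are closed under substitution. A system consists of the tautological consequences of the substitution instances of its axioms. So, to show that a formula is consistent in it, it suffices to give an \emph{assignment} of truth values to atoms and to the expressions $\Ob A$, $\Ps A$ that verifies the formula and those instances.

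We identify a valuation of a finite set of atoms with the bundle of the literals that it makes true.

\begin{lemma}\label{lem:partition}
Let $\Delta$ be a maximal $L$-consistent set of $\Ob$-formulas, and $W$ a finite set of pairwise exclusive and jointly exhaustive Boolean formulas. Let $w_0$ be the member of $W$ in $\Delta$, and $\cN=\{Y\subseteq W:\Ob\bigvee Y\in\Delta\}$. Then $\langle W,w_0,\cN\rangle$ is an $L$-frame, in which $w$ is lawful iff $\Pw w\in\Delta$. If each atom $p$ in a set $X$ is equivalent to $\bigvee V(p)$, the model given by $V$ agrees with $\Delta$ on $\Ob$-formulas over $X$.
\end{lemma}
\begin{proof}
For any $V$ put $\sigma p=\bigvee V(p)$. By induction, $\sigma A$ is equivalent to $\bigvee\|A\|$. So an $\Ob$-formula $\psi$ is true in the model iff $\sigma\psi\in\Delta$. This gives the first and last claims. The claim on lawful worlds holds because $\bigvee(W-\{w\})$ is equivalent to $\neg w$.
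\end{proof}

The \emph{double} of a model has worlds $W\times\{0,1\}$, designated world $(w_0,0)$, neighbourhoods $Y\times\{0,1\}$ for $Y\in\cN$, and valuation $V(p)\times\{0,1\}$. It verifies the same $\Ob$-formulas, and all its worlds are lawful. The schemata $\ax{C}$, $\ax{N}$, $\ax{D_w}$ say that $\cN$ is closed under binary intersections, contains $W$, and contains no complementary pair. Doubling preserves each condition. So it preserves $L$-frames when $L$ is generated by some of these schemata.

\begin{lemma}\label{lem:add}
For every Boolean formula $G$ and bundle $d$ there is a Boolean formula $R$, over the atoms of $G$ and $d$, such that:
\begin{enumerate}
\item $R$ is true at $v$ iff $d$ is true at $v$ and no option of $G$ true at $v$ includes $d$;
\item $\Mer(L)$ contains $\Ps(H\vee R)\to\Ps(H\vee d)$ whenever $\opt(G)\subseteq\opt(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
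Let $Q$ be the disjunction of the bundles $c-d$, for $c\in\opt(G)$ with $d\le c$, and let $R=d\wedge\neg Q$. Part 1 is immediate. Since $\opt(d\wedge Q)\subseteq\opt(G)$, the formulas $H\vee R$ and $H\vee(d\wedge Q)\vee(d\wedge\neg Q)$ have the same options. Part 2 follows by $\ax{U}$ and $\ax{Merge}$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Budget models verify $L$, $\ax{U}$, $\ax{P_sP_w}$ and $\ax{GFC}$, directly from the definition and (O1). If $B\sqsubseteq A$ and an option of $B$ breaks a limit, so does an option of $A$. The empty bundle breaks none. Hence $\ax{Cover}$ is true. For any Boolean $F,G,H$ we have
\begin{equation}\label{eq:merge}
H\vee F\ \sqsubseteq\ H\vee(F\wedge G)\vee(F\wedge\neg G),
\end{equation}
because at every valuation either $G$ or $\neg G$ has a true option. The two sides are classically equivalent, so $\ax{Merge}$ is true.

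It remains to prove closure under substitution. Take a formula $\varphi$, a substitution $\sigma$ and a budget model $\cM$. Define $\cM'$ on the same frame by $V'(p)=\|\sigma p\|$. Its limits are the pairs $(w,c)$ such that $c$ is an option of some $A$ with $\Ps A$ occurring in $\varphi$, and some option of $\sigma c$ breaks a limit of $\cM$ at $w$. For such a pair, $w$ is lawful, and $c$ is non-empty and true at $w$ in $\cM'$. So $\cM'$ is a budget model.

Let $\Ps A$ occur in $\varphi$. If an option of $\sigma A$ breaks a limit in $\cM$, then by (O2) an option of $A$ breaks a limit in $\cM'$. Conversely, let $c'\in\opt(A)$ break $(w,c)$ in $\cM'$. Then $\sigma(c'-c)$ has an option true at $w$ in $\cM$. Adding it to the option of $\sigma c$ that breaks a limit at $w$, we get an option of $\sigma A$ that breaks the same limit. Therefore $\sigma\varphi$ is true in $\cM$ iff $\varphi$ is true in $\cM'$.
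\end{proof}

The next proof turns a countermodel into a scenario. It uses a substitution that changes no truth set but gives each literal additional options. Separating the occurrences of a variable by substituting a sum of new ones is a device familiar from complex algebras \cite{GL}. Here it has to work for both polarities, and separately at each world.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $\varphi$ be false in a budget model $\cM$ over $L$. We find a substitution $\sigma$ and a scenario that implies $\neg\sigma\varphi$ in $\Base(L)$. Then no system containing $\varphi$ is safe.

Let $X$ be the set of atoms of $\varphi$. Delete the limits that mention other atoms, since they do not affect $\varphi$. We can then choose $V$ freely outside $X$.

\smallskip\noindent\emph{The substitution} -- For each world $w$ take a new atom $n_w$, true only at $w$. Let $\nu_w$ be the bundle consisting of $n_w$, of $\neg n_u$ for all $u\ne w$, and of the literals over $X$ true at $w$. For each limit $\lambda=(w,e)$ and each occurrence of a literal $\ell$ in $e$, take a new atom $a$, true everywhere. Call $a$ a \emph{token} of $\lambda$, and $\nu_w+[a]$ an \emph{$\ell$-package}. Let $K_\ell$ be the disjunction of all $\ell$-packages. For $p\in X$ put
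\[
\sigma p=(p\wedge(\top\vee K_p))\vee\neg(\top\vee K_{\neg p}).
\]
Then $\sigma p$ is classically equivalent to $p$. Since a formula $\neg(\top\vee K)$ has no options,
\[
\opt(\sigma\ell)=\opt(\ell\wedge(\top\vee K_\ell))\quad\text{for both }\ell=p\text{ and }\ell=\neg p.
\]
By (O2), for $A$ over $X$, the options of $\sigma A$ are the bundles obtained from some $c\in\opt(A)$ by adding at most one $\ell$-package for each occurrence of a literal $\ell$ in $c$.

\smallskip\noindent\emph{Full options} -- Call a bundle \emph{full} if it contains all the tokens of some limit. We claim that $\sigma A$ has a full option iff some option of $A$ breaks a limit, and that each full option of $\sigma A$ is weakly permitted in $\cM$.

If $c\in\opt(A)$ breaks $\lambda=(w,e)$, then $e\le c$, so all the packages coming from $\lambda$ can be added to $c$. The result is true at $w$, so it is a bundle, and it is full.

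Conversely, let $d\in\opt(\sigma A)$ arise from $c$ and contain all the tokens of $\lambda=(w,e)$. As $e$ is non-empty, $d$ includes $\nu_w$. As $d$ has no complementary pair, $c$ is true at $w$ and every package in $d$ comes from a limit at $w$. So $\|d\|=\{w\}$, and $\Pw d$ is true because $w$ is lawful. Different tokens were added for different occurrences in $c$, so $e\le c$. Thus $c$ breaks $\lambda$, and the claim is proved.

\smallskip\noindent\emph{The scenario} -- Each $\Ps A$ occurring in $\varphi$ falls under one of three cases.
\begin{enumerate}
\item $\Ps A$ is true in $\cM$. Let $M_A$ be the menu listing the options of $\sigma A$. None of them is full, and $\Pw M_A$ is true in $\cM$.
\item $\Pw A$ is false in $\cM$.
\item $\Pw A$ is true and $\Ps A$ is false. Choose a full option $d_A$ of $\sigma A$.
\end{enumerate}
Let $\gamma$ be the conjunction that records the truth values in $\cM$ of the atoms in $X$, of the subformulas $\Ob B$ of $\varphi$, and of all these $\Pw A$ and $\Pw d_A$. Then
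\[
\gamma\wedge\bigwedge_{\text{case 1}}\Ps M_A\wedge\bigwedge_{\text{case 3}}\neg\Ps d_A
\]
is a scenario. Indeed, $\cM$ witnesses the consistency condition, and each $d_A$ is unoffered because a bundle containing all its literals would be full.

In $\Base(L)$ the scenario implies $\Ps\sigma A$ in case 1, by $\ax{U}$. It implies $\neg\Ps\sigma A$ in case 2, by $\ax{P_sP_w}$. It also implies $\neg\Ps\sigma A$ in case 3, since $\Ps\sigma A$ gives $\Ps(d_A\vee\sigma A)$ by $\ax{U}$, and then $\Ps d_A$ by $\ax{GFC}$. Finally, $\sigma$ maps $\Ob$-formulas to $L$-equivalent ones. So the scenario gives each constituent of $\sigma\varphi$ the value that the corresponding constituent of $\varphi$ has in $\cM$, and it implies $\neg\sigma\varphi$.
\end{proof}

\subsection{Replacement of Equivalents}

\begin{proof}[Proof of Theorem~\ref{th:RE}]
\emph{Case (a)} -- Given a scenario, take a maximal $L$-consistent set $\Delta$ containing $\gamma$ and each $\Pw M_i$. Evaluate $\Ob$-formulas by $\Delta$, and make $\Ps B$ true iff $\Pw B\in\Delta$ and $B\sqsubseteq M_i$ for some $i$. The relation $\sqsubseteq$ is a preorder, depends only on options, and satisfies $A\sqsubseteq A\vee B$ and \eqref{eq:merge}. So all instances of $\ax{U}$, $\ax{P_sP_w}$, $\ax{GFC}$ and $\ax{Merge}$ are true, and so is each $\Ps M_i$. Each $d_j$ is satisfiable and unoffered, so $d_j\not\sqsubseteq M_i$, and $\Ps d_j$ is false. Hence $\Mer(L)$ is safe.

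Now let $B\sqsubseteq A$. For $d\in\opt(B)$ and $G=A$, the formula $R$ of Lemma~\ref{lem:add} is unsatisfiable and has no options. So $\ax{U}$ and that lemma give $\Ps H\to\Ps(H\vee d)$ whenever $\opt(A)\subseteq\opt(H)$. Adding the options of $B$ one at a time, we obtain $\Ps A\to\Ps(B\vee A)$. Then $\ax{GFC}$ gives $\delta(A,B)$.

\smallskip\noindent\emph{Case (b)} -- Apply Lemma~\ref{lem:partition} with $W=\{\top\}$ and $\neg\Ob\bot\in\Delta$. This gives an $L$-frame whose only world $w$ is lawful. Choose a valuation $v$ and an option $d$ of $B$ that witness $B\not\sqsubseteq A$, and give $w$ the valuation $v$. Both $B$ and $A$ are true at $w$, so both are weakly permitted. As $A$ has a true option, $d$ is non-empty. With the single limit $(w,d)$, $\Ps A$ is true and $\Ps B$ is false. By Theorem~\ref{th:main}(a), no safe system contains $\delta(A,B)$.

Thus a safe instance $\Ps A\leftrightarrow\Ps B$ of $\ax{RE}$ satisfies $A\sqsubseteq B$ and $B\sqsubseteq A$. These conditions put $\delta(A,B)$ and $\delta(B,A)$ in $\Mer(L)$, and the guards are redundant by $\ax{P_sP_w}$, so the instance is in $\Mer(L)$. Members of $\Mer(L)$ are safe by (a).

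\smallskip\noindent\emph{Case (c)} -- $\ax{Merge}$ and $\ax{Split}$ follow from $\ax{RE}$. Conversely, $\ax{Split}$ and $\ax{U}$ give $\Ps A\to\Ps(A\wedge(q\vee\neg q))$. By iteration we get $\Ps A\to\Ps(A\wedge T)$ for any conjunction $T$ of formulas $q\vee\neg q$. Let $B$ be equivalent to $A$, and let no literal occur more than $k$ times in an option of $B$. If $T$ has $k$ conjuncts $q\vee\neg q$ for each atom $q$ of $B$, then $B\sqsubseteq A\wedge T$. So $\Ps A\to\Ps B$ follows by (a) and $\ax{P_sP_w}$.
\end{proof}

\subsection{Existence of a Greatest Safe System}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
That (ii) implies (i) follows from part (a).

\smallskip\noindent\emph{(iii) implies (ii)} -- We show that every scenario is true in a budget model. Let $X$ be its set of atoms. Extend $\gamma\wedge\bigwedge_i\Pw M_i$ to an $L$-consistent conjunction that contains, for each $j$, either $\Pw d_j$ or its negation. Then go through the valuations $v$ of $X$. For each, take a new atom $z_v$, and conjoin $\Pw(v\wedge z_v)$ if consistency is preserved. Let $\theta$ be the result, and $I$ the set of those $v$ for which the conjunct was added.

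If $v\notin I$, the conjunction built before stage $v$ implies $\Ob\neg(v\wedge z_v)$ and does not contain $z_v$. By substitution, $L$ contains $\theta\to\Ob\neg(v\wedge z)$ for a new atom $z$. Suppose that $\Pw d_j$ is a conjunct of $\theta$ but $d_j$ is true at no $v\in I$. The bundle $d_j$ is equivalent to a non-empty disjunction of valuations outside $I$. Repeated use of $\ax{HC}$ gives $\theta\to\Ob\neg(d_j\wedge z)$. Substituting $\top$ for $z$ contradicts the consistency of $\theta$. So each such $d_j$ is true at some $v_j\in I$.

Apply Lemma~\ref{lem:partition} to a set $\Delta$ containing $\theta$, taking as worlds all formulas $v\wedge z_v$ and $v\wedge\neg z_v$. We get a model that agrees with $\Delta$ over $X$, in which each world $v_j\wedge z_{v_j}$ is lawful. Take the pairs $(v_j\wedge z_{v_j},d_j)$ as limits. Every $\Ps d_j$ is false, because $d_j$ is either forbidden or breaks a limit. Every $\Ps M_i$ is true, because no option of $M_i$ includes any $d_j$.

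\smallskip\noindent\emph{(i) implies (iii)} -- Suppose that $\ax{HC}$ fails for $\theta,A,B,z$. We construct a safe formula that is not safe together with $\ax{Merge}$. Since $\Mer(L)$ is safe, there is then no greatest safe system.

Put $D=(A\vee B)\wedge z$, so that $\theta\wedge\Pw D$ is $L$-consistent. Some valuation $v$ satisfies $A\vee B$, for otherwise the conclusion of the rule would be equivalent to its premisses. Take new atoms $p,r$, and put $K=p\wedge\neg(A\vee B)$. For each atom $x$ of $\theta,A,B$, let $\tau x$ be $x\vee K$ if $v$ makes $x$ true, and $x\wedge\neg K$ otherwise. Where $K$ is false, $\tau x$ has the value of $x$; where $K$ is true, it has the value $v(x)$. Hence $p$ classically entails $\tau A\vee\tau B$.

The formula $\gamma=\tau\theta\wedge\Pw p\wedge\Pw r\wedge\Pw(r\vee p)$ is $L$-consistent. Indeed, substituting $D$ for $p$ and $r$ makes $K$ unsatisfiable, and turns $\gamma$ into an equivalent of $\theta\wedge\Pw D$. So $\gamma\wedge\Ps r\wedge\neg\Ps p$ is a scenario. Now let
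\[
F=r\vee(p\wedge\tau A)\vee(p\wedge\neg\tau A),\qquad
\varphi=(\tau\theta\wedge\Ps r\wedge\Pw F)\to\Ps F.
\]
As $F$ is equivalent to $r\vee p$, from $\gamma\wedge\Ps r$ we get $\Ps F$ by $\varphi$, then $\Ps(r\vee p)$ by $\ax{Merge}$, and then $\Ps p$ by $\ax{U}$ and $\ax{GFC}$. So $\Mer(L)\oplus\varphi$ is not safe.

It remains to show that $\varphi$ is safe. Given any scenario, with menus $M_i$, take a maximal $L$-consistent $\Delta$ containing its $\Ob$-formula and each $\Pw M_i$. Evaluate $\Ob$-formulas by $\Delta$. Make $\Ps G$ true iff $\Pw G\in\Delta$ and every option $c$ of $G$ with $\Pw c\in\Delta$ is an option of some $M_i$. This assignment verifies the scenario and all instances of $\ax{U}$, $\ax{P_sP_w}$ and $\ax{GFC}$.

Consider an instance $\sigma\varphi$ with a true antecedent, so that $\sigma\tau\theta\in\Delta$. An option $c$ of $\sigma F$ that is not an option of $\sigma r$ entails $\sigma\tau A$ or entails $\sigma\tau B$. In the corresponding premiss of $\ax{HC}$, substitute $c$ for $z$ and $\sigma\tau x$ for every other atom $x$. This gives $\Ob\neg c\in\Delta$. So all weakly permitted options of $\sigma F$ are options of $\sigma r$, and $\Ps\sigma F$ is true.
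\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
$\ax{HC}$ follows directly from $\ax{C}$. If $L$ is monotonic, the premisses of $\ax{HC}$ hold for $\theta=\Ob\neg p\wedge\Ob\neg q$, $A=p$ and $B=q$. The conclusion, with $\top$ for $z$, yields $\ax{C}$.

Let $L$ be generated by a subset of $\{\ax{N},\ax{D_w}\}$, and let the premisses of $\ax{HC}$ be in $L$. We may assume that $\theta$ is consistent. Lemma~\ref{lem:partition} gives a model of $\theta$ whose worlds are all valuations of the atoms of $\theta,A,B$. Double it, and make $z$ true on just one copy. If $A$ were satisfiable, $\|\neg(A\wedge z)\|$ would not have the form $Y\times\{0,1\}$, and the first premiss would be false. The same holds for $B$. So $A$ and $B$ are unsatisfiable, and the conclusion is equivalent to the premisses.
\end{proof}

\subsection{Axiomatisation and Complexity}

\begin{proof}[Proof of Theorem~\ref{th:ax}]
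\emph{Soundness} -- By Lemma~\ref{lem:system}, only $\ax{Top}$, $\ax{Join}$ and $\ax{Pad}$ need checking, for regular $L$. $\ax{Top}$ holds because limits are non-empty. By $\ax{M}$, the set $\cN$ is closed under supersets, so $\Pw p$ implies $\Pw(p\vee q)$. This gives $\ax{Join}$. Also, if $\Ob\neg q$ is true, then $q$ holds at no lawful world and breaks no limit. This gives $\ax{Pad}$.

\smallskip\noindent\emph{Completeness} -- Let $\varphi$ be underivable in the system displayed in (a) or (b). Let $\Sigma$ be a maximal consistent set of that system containing $\neg\varphi$, and $X$ the set of atoms of $\varphi$. Apply Lemma~\ref{lem:partition} to the $\Ob$-formulas in $\Sigma$, taking the valuations of $X$ as worlds. In case (b), double the model.

Let $G$ be the disjunction of $\top$ and of all $A$ such that $\Ps A$ occurs in $\varphi$ and belongs to $\Sigma$. Take as limits all pairs $(w,d)$ such that $w$ is lawful, $d$ is an option of some $B$ with $\Ps B$ occurring in $\varphi$, $d$ is true at $w$, and no option of $G$ true at $w$ includes $d$. Such a $d$ is non-empty, since $[\,]\in\opt(G)$. It suffices to show that each $\Ps B$ occurring in $\varphi$ is true iff it is in $\Sigma$.

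If $\Ps B\in\Sigma$, then $\Pw B$ is true, and the options of $B$ break no limit because they are options of $G$. Conversely, let $\Ps B$ be true. Then $\Pw B\in\Sigma$, and at every lawful world each true option of $B$ is included in a true option of $G$.

In case (b) all worlds are lawful, so $B\sqsubseteq G$, and $\ax{Cover}$ gives $\Ps B\in\Sigma$.

In case (a), $\ax{M}$ gives $\Pw\top\in\Sigma$, so $\Ps G\in\Sigma$ by $\ax{Top}$ and $\ax{Join}$. For $d\in\opt(B)$, the formula $R$ of Lemma~\ref{lem:add} is false at all lawful worlds. So either $R$ is unsatisfiable, or it is equivalent to a non-empty disjunction of valuations $v$ with $\Ob\neg v\in\Sigma$, and then $\Ob\neg R\in\Sigma$ by $\ax{C}$. By $\ax{U}$ or $\ax{Pad}$, respectively, $\Ps H\in\Sigma$ implies $\Ps(H\vee R)\in\Sigma$. Lemma~\ref{lem:add} therefore lets us add the options of $B$ to $G$ one at a time. So $\Ps(B\vee G)\in\Sigma$, and $\Ps B\in\Sigma$ by $\ax{GFC}$.

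\smallskip\noindent\emph{Case (c)} -- By Corollary~\ref{cor:cube}, $\varphi$ is safe iff $\varphi\in\Max(L)$. We have just seen that otherwise $\varphi$ has a countermodel with at most $2^{|X|+1}$ worlds, whose limits use options of the arguments of $\Ps$ in $\varphi$. If $L$ is finitely axiomatised, these models can be searched effectively.

In an $\ax{SDL}$-frame, $\cN$ consists of the supersets of a non-empty set, which is the set of lawful worlds. Take a countermodel of $\varphi$. For each $\Ps A$ in $\varphi$ such that some option $c$ of $A$ breaks a limit $(w,e)$, choose one such pair $(w,c)$. Let these pairs be the only limits; no truth value in $\varphi$ changes. Now keep only $w_0$, the worlds of these limits, and one lawful world, together with a lawful world falsifying $B$ for each false $\Ob B$ that occurs in $\varphi$ or in some $\Pw A$ with $\Ps A$ in $\varphi$. This is a countermodel of polynomial size. Whether an option of $A$ breaks a given limit is in NP, since an option is found by choosing disjuncts in the negation normal form of $A$. So non-safety is in $\mathrm{NP}^{\mathrm{NP}}$, and safety is in $\Pi^p_2$.

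For hardness, we use the $\Pi^p_2$-completeness of the truth of $\forall\bar x\exists\bar y\,\Phi$, with $\Phi$ in conjunctive normal form \cite{Wrathall}. Take an atom $k_j$ for each clause, and atoms $t_x,f_x$ for each $x$ in $\bar x$. Let $C_\ell$ be the conjunction of the $k_j$ whose clause contains the literal $\ell$. Put
\[
B=\bigwedge_x(t_x\vee f_x)\wedge\bigwedge_j k_j,\qquad
A=\bigwedge_x\big((t_x\wedge C_x)\vee(f_x\wedge C_{\neg x})\big)\wedge\bigwedge_y(C_y\vee C_{\neg y}).
\]
The options $d_\alpha$ of $B$ correspond to valuations $\alpha$ of $\bar x$, and the options $c_{\alpha\beta}$ of $A$ to valuations of $\bar x\bar y$. Each $d_\alpha$ entails every $c_{\alpha\beta}$, so $B$ entails $A$. Moreover, $d_\alpha\le c_{\alpha'\beta}$ iff $\alpha'=\alpha$ and $\alpha\beta$ satisfies $\Phi$. So the sentence is true iff $B\sqsubseteq A$. By Theorem~\ref{th:RE}, this holds iff $\delta(A,B)$ is safe.
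\end{proof}

\subsection{Decidability and Undecidability}

A preorder is a \emph{well-quasi-order} if every subset $Z$ has finitely many members such that each member of $Z$ lies above one of them. We use three standard facts \cite{Dickson,Higman}. Multisets over a finite set are well-quasi-ordered by inclusion. Finite subsets of a well-quasi-order are well-quasi-ordered by the relation ``each member of the first is below a member of the second''. A finite intersection of well-quasi-orders is a well-quasi-order. The use of such facts to obtain decidability from contraction goes back to Kripke \cite{Kripke}.

\begin{proof}[Proof of Theorem~\ref{th:dec}(a)]
Let $S=\Mer(L)\oplus\varphi$, and assume that the axioms of $L$ are conjuncts of $\varphi$. As $S$ is recursively enumerable, it suffices to enumerate its non-theorems. Let $\psi$ have its atoms in a finite set $X$. By the facts above, $\sqsubseteq$ is a well-quasi-order on the Boolean formulas over $X$.

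A \emph{certificate} consists of a frame whose worlds are the valuations of $X$, and of finitely many Boolean formulas $B_1,\dots,B_m$ over $X$. It evaluates $\Ob$-formulas over $X$ in the evident way, and makes $\Ps A$ true iff $\Pw A$ is true and $B_j\sqsubseteq A$ for no $j$. By \eqref{eq:merge} and transitivity, it verifies all instances over $X$ of $\ax{U}$, $\ax{P_sP_w}$, $\ax{GFC}$ and $\ax{Merge}$. Call it \emph{good} if it falsifies $\psi$ and verifies all instances of $\varphi$ over $X$.

If $\psi\in S$, substituting $\top$ for the atoms outside $X$ shows that $\psi$ is a tautological consequence of axiom instances over $X$. So there is no good certificate. If $\psi\notin S$, take a maximal $S$-consistent $\Sigma$ containing $\neg\psi$, and the frame given by Lemma~\ref{lem:partition}. Let $Z$ be the set of $B$ over $X$ with $\Pw B\in\Sigma$ and $\Ps B\notin\Sigma$. Choose $B_1,\dots,B_m\in Z$ such that every member of $Z$ lies above one of them. If $\Ps A\in\Sigma$, then $B_j\sqsubseteq A$ for no $j$, by Theorem~\ref{th:RE}(a). If $\Pw A\in\Sigma$ and $\Ps A\notin\Sigma$, then $B_j\sqsubseteq A$ for some $j$. So this certificate agrees with $\Sigma$ over $X$, and is good.

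It remains to decide whether a certificate is good. Let no literal occur more than $k$ times in an option of any $B_j$, and call a bundle \emph{small} if it respects this bound. Let $\pi_v(A)$ be the set of small bundles included in an option of $A$ true at $v$. The \emph{type} of $A$ is the family of pairs $(\pi_v(A),\pi_v(\neg A))$, for the valuations $v$ of $X$. There are finitely many types. The type of $A$ determines its truth set and whether $B_j\sqsubseteq A$. Moreover, $\pi_v(A\vee B)=\pi_v(A)\cup\pi_v(B)$, and $\pi_v(A\wedge B)$ consists of the small sums $c+d$ with $c\in\pi_v(A)$ and $d\in\pi_v(B)$. So the type of a compound is determined by the types of its parts. Closing $X\cup\{\top,\bot\}$ under the connectives until no new type appears, we compute a representative of each type. Only the finitely many instances of $\varphi$ by representatives need checking.
\end{proof}

For part (b) we code counters by repetitions, as is usual in linear logic \cite{LMSS}. Since axioms are closed under substitution, we also need a guard that singles out the intended instances.

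\begin{proof}[Proof of Theorem~\ref{th:dec}(b)]
Fix a two-counter machine with states $1,\dots,m$ for which it is undecidable, given $n$, whether the configuration $(1,n,0)$ leads to $(m,0,0)$ \cite{Minsky}. Write conjunction as a product. Take atoms $x,y,z,t,u$, put $h=m+3$, and let $\kappa_s=xyz^st^{h-s}$ for $1\le s\le m+2$. The configuration $(s,i,j)$ has the code $x^iy^j\kappa_s$. Let
\[
\eta=\Ps x^h\wedge\Ps y^h\wedge\Ps z^h\wedge\Ps t^h\wedge\Ps(xy^2)\wedge\Ps(yz^2)\wedge\Ps(zt^2).
\]
The formula $\varphi$ is $\eta\to\mu$, where $\mu$ is a conjunction. Four of its conjuncts generate the data for zero tests:
\[
\Ps\kappa_{m+1},\quad \Ps(u\kappa_{m+1})\to\Ps(uy\kappa_{m+1}),\quad
\Ps\kappa_{m+2},\quad \Ps(u\kappa_{m+2})\to\Ps(ux\kappa_{m+2}).
\]
A transition from $s$ to $s'$ on the first counter contributes
\[
\begin{array}{ll}
\Ps(u\kappa_s)\to\Ps(ux\kappa_{s'}) & \text{if it is an increment,}\\
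\Ps(ux\kappa_s)\to\Ps(u\kappa_{s'}) & \text{if it is a decrement,}\\
(\Ps(u\kappa_s)\wedge\Ps(u\kappa_{m+1}))\to\Ps(u\kappa_{s'}) & \text{if it is a successful zero test.}
\end{array}
\]
For the second counter use $y$ and $\kappa_{m+2}$ in place of $x$ and $\kappa_{m+1}$. We claim that $(\eta\wedge\Ps(x^n\kappa_1))\to\Ps\kappa_m$ is in $\Base(\ax{E})\oplus\varphi$ iff $(1,n,0)$ leads to $(m,0,0)$.

A run gives a derivation, by substituting products $x^iy^j$ for $u$ and using $\ax{U}$.

Conversely, suppose that there is no such run. Let $Z$ consist of the seven bundles in $\eta$, all $y^j\kappa_{m+1}$ and $x^i\kappa_{m+2}$, and the codes of the configurations reachable from $(1,n,0)$. Give the atoms any values. Make $\Ob A$ true iff $A$ is a tautology, and $\Ps A$ true iff $\opt(A)=\{c\}$ for some $c\in Z$. Then $\Pw A$ is true iff $A$ has an option, so all instances of $\ax{U}$, $\ax{P_sP_w}$ and $\ax{GFC}$ are true. The formula in the claim is false. We must check each instance $\sigma\varphi$.

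Suppose that $\sigma\eta$ is true. If $c$ is an option of $\sigma x$, then $c^h$ is an option of $(\sigma x)^h$. So $\sigma x$ has exactly one option $c$, and $c^h\in Z$. The only members of $Z$ with all multiplicities divisible by $h$ are $x^h,y^h,z^h,t^h$. Hence $c$ is one of the four atoms, and likewise for $\sigma y$, $\sigma z$, $\sigma t$. The only members of $Z$ of size three are $xy^2,yz^2,zt^2$. So the last three conjuncts of $\eta$ force these four options to be $x,y,z,t$, in that order.

Every product in $\mu$ that contains $u$ also contains $x,y,z,t$. The options of its instance are therefore obtained by replacing $u$ with those options of $\sigma u$ that contain none of $\neg x,\neg y,\neg z,\neg t$. If the antecedent of a conditional in $\sigma\mu$ is true, there is exactly one such option. It has the form $x^iy^j$, since a member of $Z$ that includes some $\kappa_s$ has exactly $h$ occurrences of $z$ and $t$ together. The consequent is then true by the definition of $Z$. The two unconditional conjuncts are true as well. So $\sigma\mu$ is true, which proves the claim.
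\end{proof}

\end{document}
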